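# Information bounds for Metropolis samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

How accurately can an expectation be estimated from the proposals and accept/reject decisions of a Metropolis–Hastings sampler, if the proposal kernel is known and the target is not? For geometrically ergodic samplers we calculate the minimal asymptotic variance, and we construct one estimator that attains it for all such targets, without smoothness assumptions. If the proposal density on $\mathbf R^d$ is symmetric, positive and continuous, the bound depends on the integrand only through its conditional expectation given the energy. It vanishes exactly when this conditional expectation is constant, as it is for the mean of a normal target. The empirical estimator then has efficiency zero. For continuous integrands and positive analytic target densities on a torus, we show that the optimal rate in this case is $(n\log n)^{-1/2}$, and we determine the optimal constant.

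## 1 Introduction

A Markov chain Monte Carlo run is almost always summarized by the empirical estimator, the average of a function $f$ along the chain. Greenwood, McKeague and Wefelmeyer (1998) asked how much of the information about the expectation $\pi f$ this average uses. They treated the target $\pi$ as an unknown parameter of the sampler and calculated the *information bound*, the minimal asymptotic variance of regular estimators. For the Gibbs sampler with random sweep and a continuous target, the empirical estimator has efficiency at least one half. Little can be gained there by processing the output differently.

Here we answer the question for the Metropolis–Hastings sampler. The statistician knows the proposal kernel, which does not depend on the target, and sees the *record* of the run: each proposal, and whether it was accepted. As in the Gibbs model, the mechanism that involves $\pi$ is a black box. Values of the target density, acceptance probabilities and the random numbers behind the decisions are not available.

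The answer is very different. In a Metropolis sampler, a proposal that raises the energy by a small amount $z$ is rejected with probability about $z$. This decision carries Fisher information about $1/z$ on the energy difference, and $\int_0 dz/z$ diverges. The record therefore has infinite information about the shape of the level sets of the energy. What remains is the one-dimensional problem of estimating the distribution of the energy.

Efficiency of empirical estimators is known for unrestricted chains (Penev, 1991) and for reversible chains (Greenwood and Wefelmeyer, 1999). Kong et al. (2003) give another statistical model for Monte Carlo output, with the reference measure unknown. Rao–Blackwellized and control variate estimators for Metropolis–Hastings samplers, several of which use the rejected proposals, are studied by Casella and Robert (1996), Hammer and Tjelmeland (2008), Delmas and Jourdain (2009) and Douc and Robert (2011). For general reversible samplers see Dellaportas and Kontoyiannis (2012). Oates, Girolami and Chopin (2017) obtain rates faster than $n^{-1/2}$ from gradients of the target density. All these improvements use numerical knowledge of the target. We are not aware of an earlier information bound, or an efficient estimator, for the record alone.

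For stationary, geometrically ergodic samplers and $f\in L_2(\pi)$, our main points are the following.

- The information bound is an effective resistance, in a network in which pairs of states with Hastings ratio one are short-circuited (Theorem 1).
- One estimator attains the bound for every such target, on any countably generated state space. No smoothness is needed (Theorem 2).

If the proposal is symmetric and locally bounded below:

- The bound depends only on the conditional expectation of $f$ given the energy, and on the joint law of the current and the proposed energy (Theorem 3).
- The bound is zero if and only if this conditional expectation is constant. The efficient estimator then has error $o_P(n^{-1/2})$.
- In that case, for continuous $f$ and positive analytic densities on a torus, with a continuous proposal density, the optimal variance is an explicit multiple of $1/(n\log n)$ (Theorem 4).

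The paper is organized as follows. Section 2 fixes the notation. Section 3 treats general proposals and Section 4 symmetric ones. Section 5 discusses rejected proposals, energy barriers and the limitations of the results. Examples are in Section 6 and proofs in Section 7.

## 2 Preliminaries

Let $E$ be a measurable space with countably generated $\sigma$-field, $Q$ a transition kernel on $E$, and $\pi$ a distribution on $E$. The Hastings ratio $r(x,y)$ is the density, with respect to $\pi(dx)Q(x,dy)$, of the absolutely continuous part of $\pi(dy)Q(y,dx)$. Set $\alpha=\min(1,r)$.

The sampler starts with $X^0\sim\pi$. Step $i$ draws $Y^i$ from $Q(X^{i-1},\cdot)$ and then a Bernoulli variable $A^i$ with mean $\alpha(X^{i-1},Y^i)$. It sets $X^i=Y^i$ if $A^i=1$, and $X^i=X^{i-1}$ otherwise. The record consists of the steps $(X^{i-1},Y^i,A^i)$, $i=1,\dots,n$. We write $(X,Y,A)$ for a generic step. A superscript $i$ on a function of a step means evaluation at step $i$.

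Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L_2(\pi)$, and $L_{2,0}(\pi)$ the subspace of centered functions. Write
$$\bar f=f-\pi f,\qquad \sigma_f^2=\|\bar f\|^2,\qquad \Delta h(x,y)=h(y)-h(x),\qquad Qb(x)=\int Q(x,dy)b(x,y).$$
The measure $c(dx,dy)=\pi(dx)Q(x,dy)\alpha(x,y)$ is symmetric, and $r(y,x)=1/r(x,y)$ holds $c$-a.e. (Tierney, 1998). Put $[a,a']=\frac12\int aa'\,dc$, and let $P$ be the transition operator of the chain $X^i$. For antisymmetric $a\in L_2(c)$ and $h\in L_2(\pi)$, symmetry of $c$ gives
$$\langle Q(\alpha a),h\rangle=-[a,\Delta h],\qquad \mathcal D(h):=[\Delta h,\Delta h]=\langle h,(I-P)h\rangle. \tag{2.1}$$

The *resistance* of a pair of states is
$$\rho=1-\min(r,1/r),$$
the probability of rejection in the less favorable direction. A symmetric function has the same $c$-integral over $\{r<1\}$ as over $\{r>1\}$. Hence, for antisymmetric $a$,
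$$E\,a^2(A-\alpha)^2=\int_{r<1}a^2\rho\,dc=[a,\rho a]. \tag{2.2}$$

We use geometric ergodicity only through the following consequence; see Roberts and Rosenthal (1997).

**(G)** The norm $\lambda$ of $P$ on $L_{2,0}(\pi)$ is less than one, and $\int\pi(dx)\|P^m(x,\cdot)-\pi\|_{TV}\to0$.

Under (G), the empirical estimator has asymptotic variance $\sigma^2=2\langle\bar f,(I-P)^{-1}\bar f\rangle-\sigma_f^2$. By the Markov property, a function of the steps up to $i$ and a function of the steps from $i+s$ on have correlation at most $\lambda^{s-1}$ in absolute value. In particular, for a function $Z$ of one step,
$$\operatorname{Var}\sum_{i=1}^nZ^i\le \frac{3n}{1-\lambda}\operatorname{Var}Z. \tag{2.3}$$
Two stretches of the record separated by $m\to\infty$ steps become independent in total variation.

## 3 General proposals

In this section we determine the information bound for an arbitrary proposal kernel and show that it is attained. We assume (G) and $f\in L_2(\pi)$.

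For $0\le\varepsilon\le1$ define
$$J_\varepsilon(h)=\frac12\int\frac{(\Delta h)^2}{\rho+\varepsilon}\,dc,\qquad B_\varepsilon=\sup_{h\in L_2(\pi)}\{2\langle\bar f,h\rangle-J_\varepsilon(h)\}, \tag{3.1}$$
with $0/0=0$ and $t/0=\infty$ for $t>0$. Write $J=J_0$ and $B=B_0$, and let $J_\varepsilon(h,h')$ be the associated bilinear form. Note that $J\ge\mathcal D$. By homogeneity, $B_\varepsilon$ is also the supremum of $\langle\bar f,h\rangle^2/J_\varepsilon(h)$.

**Lemma 1.** *The functions $h\in L_{2,0}(\pi)$ with $J_\varepsilon(h)<\infty$ form a Hilbert space under $J_\varepsilon$, in which the bounded functions are dense. It contains a unique $g_\varepsilon$ with $J_\varepsilon(g_\varepsilon,h)=\langle\bar f,h\rangle$ for all its elements $h$. Moreover $B_\varepsilon=J_\varepsilon(g_\varepsilon)$, and $B_\varepsilon\downarrow B$ as $\varepsilon\downarrow0$.*

Write $g=g_0$. Let $\pi^h$ be the distribution proportional to $e^h\pi$. Replacing $\pi$ by $\pi^h$ multiplies $r$ by $e^{\Delta h}$. The local parameter space is
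$$H=\{h:\ h\text{ bounded},\ \pi h=0,\ J(h)<\infty\}.$$
Let $P_{nh}$ be the law of the record for the target $\pi_{nh}=\pi^{h/\sqrt n}$. For $J(h)<\infty$ put
$$S_h=1\{r<1\}\,\Delta h\,\frac{A-r}{1-r}.$$
Then $E(S_h\mid X,Y)=0$ and $ES_h^2=J(h)$.

**Lemma 2.** *For $h\in H$ we have local asymptotic normality,*
$$\log\frac{dP_{nh}}{dP_{n0}}=n^{-1/2}\sum_{i=1}^nS_h^i-\tfrac12J(h)+o_P(1),\qquad n^{-1/2}\sum_{i=1}^nS_h^i\Rightarrow N(0,J(h)).$$

An estimator $T_n$ is *regular* with limit $L$ if $n^{1/2}(T_n-\pi_{nh}f)\Rightarrow L$ under $P_{nh}$ for every $h\in H$.

**Theorem 1.** *Assume (G) and $f\in L_2(\pi)$. The limit law of every regular estimator of $\pi f$ based on the record is the convolution of $N(0,B)$ with another distribution.*

To attain the bound we add unbiased estimators of zero to the empirical estimator. For antisymmetric $a$ and arbitrary $b$, set
$$W=A\,a(X,Y)-b(X,Y)+Qb(X). \tag{3.2}$$
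The first term has mean zero because $c$ is symmetric. The rest has mean zero because $Y$ is drawn from $Q(X,\cdot)$. So for bounded $a$ and $b$ we have $EW=0$ under *every* target. Let $v(a,b)$ be the asymptotic variance of the average of $f(X^{i-1})+W^i$.

**Lemma 3.** *Let $a\in L_2(c)$ be antisymmetric and $b\in L_2(\pi\otimes Q)$. Put*
$$u=(I-P)^{-1}\big(\bar f+Q(\alpha a)\big),\qquad M=\bar f(X)+W+A\,\Delta u(X,Y).$$
*Then $E(M\mid X)=0$ and*
$$v(a,b)=EM^2=B+E(M-S_g)^2.$$
*The function $v$ is continuous, and its infimum is $B$.*

In particular $B\le v(0,0)=\sigma^2$.

Fix a countable algebra generating the $\sigma$-field of $E$. Let $\mathcal C$ be the set of rational linear combinations of indicators of rectangles with sides in this algebra. List the pairs $(a,b)$ in $\mathcal C$ with $a$ antisymmetric as $(a_j,b_j)$, $j\ge1$. By repeating the zero pair, arrange that the corresponding variables (3.2) satisfy $|W_j|\le j$.

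Let $m=\lfloor n^{1/2}\rfloor$ and $\ell=\lfloor m^{1/9}\rfloor$. Let $\hat\jmath$ be the first minimizer, over $j\le\ell$, of
$$\hat d_j=\frac1m\sum_{i=\ell+1}^{\ell+m}W_j^i\sum_{|s|\le\ell}\big(W_j^{i+s}+2f(X^{i+s-1})\big).$$
For $n>4m$ define
$$\hat T_n=\frac1{n-4m}\sum_{i=4m+1}^n\big(f(X^{i-1})+W^i_{\hat\jmath}\big).$$
This estimator uses only the record, $f$ and $Q$.

**Theorem 2.** *For every target $\pi$ such that (G) holds and $f\in L_2(\pi)$,*
$$n^{1/2}(\hat T_n-\pi f)=n^{-1/2}\sum_{i=1}^nS_g^i+o_P(1).$$
*Hence $\hat T_n$ is regular with limit $N(0,B)$. If $B=0$, its error is $o_P(n^{-1/2})$.*

## 4 Symmetric proposals

In this section we evaluate the bound for Metropolis samplers, and find the optimal rate when the bound is zero.

**(S)** The kernel $Q$ is reversible for a $\sigma$-finite measure $\mu$, and $\pi=e^{-U}\mu$. There are sets $K_l\uparrow E$ and constants $\delta_l>0$ such that $Q(x,dy)\ge\delta_l\,\mu(dy)$ on $K_l\times K_l$.

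We call $U$ the *energy*. It may take the value $+\infty$. Under (S) we have $r=e^{-\Delta U}$ and $\rho=1-e^{-|\Delta U|}$. The condition holds on $\mathbf R^d$ for every symmetric, positive and continuous proposal density. It also holds for the independence sampler, with $\mu$ the proposal distribution.

**Theorem 3.** *Under (S), every $h\in L_2(\pi)$ with $J(h)<\infty$ is almost surely a function of $U$. Consequently, for $f\in L_2(\pi)$, with $U=U(X)$ and $U'=U(Y)$,*
$$B=\sup_{\psi(U)\in L_2}\left\{2\,E\big[E(\bar f\mid U)\,\psi(U)\big]-E\left[\frac{(\psi(U')-\psi(U))^2}{e^{U'-U}-1}\,;\ U<U'<\infty\right]\right\}. \tag{4.1}$$
*Moreover, $B=0$ if and only if $E(f\mid U)=\pi f$ almost surely.*

Nothing beyond measurability is required of $U$. For the exact rate we use a smooth, compact setting.

**(T)** The space $E$ is the $d$-dimensional torus, with uniform distribution $\mu$. We have $Q(x,dy)=q(x,y)\mu(dy)$ with $q$ symmetric, positive and continuous. The energy $U$ is real analytic, $f$ is continuous, and neither is constant.

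Let $\mathcal R$ be the set of regular values of $U$ in its range. It is open, and by Sard's theorem it has full Lebesgue measure in the range. For $u\in\mathcal R$, let $\nu_u$ be the conditional law of $X$ given $U=u$. It is proportional to surface measure on $\{U=u\}$ divided by $|\nabla U|$.

Suppose that $E(f\mid U)=\pi f$. For a distribution $\nu$ with $\nu\bar f=0$ put
$$\beta(\nu)=\sup_{h\in L_2(\nu)}\Big\{2\nu(\bar fh)-\iint q\,(\Delta h)^2\,d\nu\,d\nu\Big\},$$
and define
$$B^*=\int_{\mathcal R}e^{-u}\beta(\nu_u)\,du. \tag{4.2}$$

**Lemma 4.** *Assume (T) and $E(f\mid U)=\pi f$. Then $0<B^*<\infty$, and $B_\varepsilon\log(1/\varepsilon)\to B^*$ as $\varepsilon\downarrow0$.*

We now use a one-step estimator. Set
$$m=\lfloor n/\log n\rfloor,\qquad K=\lceil(\log n)^2\rceil,\qquad \varepsilon=n^{-1/2}(\log n)^{2d+1}.$$
Estimate the Fourier coefficients of $w=e^{-U}$ with frequencies $|k|_\infty\le K$ by averages over $X^1,\dots,X^m$. Let $\hat w$ be the resulting trigonometric polynomial if it is strictly positive, and let $\hat w=1$ otherwise. A hat denotes a quantity calculated for the target $\hat\pi=\hat w\mu$. For large $n$ define
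$$\hat a=\frac{\Delta\hat g_\varepsilon}{\hat\rho+\varepsilon},\qquad T_n^*=\hat\pi f+\frac1{n-2m}\sum_{i=2m+1}^n\hat a^i\,(A^i-\hat\alpha^i).$$

**Theorem 4.** *Assume (T) and $E(f\mid U)=\pi f$.*

(a) *Let $T_n$ be an estimator based on the record. Suppose that for every continuous $h$ we have $(n\log n)^{1/2}(T_n-\pi_nf)\Rightarrow L$ under the targets $\pi_n=\pi^{h/\sqrt{n\log n}}$. Then the law of $L$ is the convolution of $N(0,2B^*)$ with another distribution.*

(b) *Under any targets $\pi_n$ whose energies satisfy $\|U_n-U\|_\infty=O(n^{-1/2})$,*
$$(n\log n)^{1/2}(T_n^*-\pi_nf)\Rightarrow N(0,2B^*).$$

(c) *Suppose that $U$ is only Hölder continuous, with exponent $\tau\in(0,1]$. With $K=\lfloor n^{1/(4d)}\rfloor$ and $\varepsilon=n^{-\tau/(8d)}$, we still have $T_n^*-\pi f=O_P((n\log n)^{-1/2})$.*

The statistician need not know whether $E(f\mid U)$ is constant. If (T) holds and it is not, the proof of (b) shows that $T_n^*$ is regular with limit $N(0,B)$. Since (b) holds throughout $n^{-1/2}$-neighborhoods of $\pi$, the faster rate is not superefficiency of the Hodges type. The norming $(n\log n)^{1/2}$ is familiar from location families whose density vanishes linearly at an endpoint (Woodroofe, 1972).

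## 5 Discussion

**Rejected proposals.** The loss of efficiency is due to the rejected proposals. Call the record *reduced* if $Y^i$ is deleted whenever $A^i=0$. The reduced record still determines the chain.

**Proposition 1.** *Assume (G), $f\in L_2(\pi)$ and $\pi\otimes Q(r=1)=0$. Suppose that the rejection probability $R=1-Q\alpha$ is at least $R_0>0$. Then the information bound for the reduced record is at least $R_0(\sigma^2+\sigma_f^2)/2$.*

So, under these conditions, the empirical estimator has efficiency at least $R_0/2$ when only the chain is kept. Its efficiency can drop to zero when the rejected proposals are kept as well.

**Energy barriers.** A barrier between two modes can make $\sigma^2$ arbitrarily large. It has no such effect on the bound, provided the modes share some energy levels.

**Proposition 2.** *Assume (S) and $f\in L_2(\pi)$. Split $E$ into two sets of positive probability, and let $\pi_1,\pi_2$ be the conditional laws on them. Suppose that the Metropolis samplers for $\pi_1,\pi_2$ with proposal $Q$ have spectral gaps at least $\gamma>0$. Suppose also that the minimum of the laws of $U$ under $\pi_1$ and $\pi_2$ has mass $\eta>0$. Then*
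$$B\le(1+\eta^{-1})\,\sigma_f^2/\gamma .$$

The rate of transitions between the two sets does not appear.

**Choice of proposal.** Assume (S). Let $Q'$ be another $\mu$-reversible proposal, possibly designed with full knowledge of $\pi$. Suppose that its sampler satisfies (G) and has the same law of $(U,U')$. The two information forms then agree on functions of $U$. By Theorem 3 and Lemma 3,
$$B\le B'\le\sigma'^2, \tag{5.1}$$
where primes refer to $Q'$. In this sense the record already contains the benefit of moves within energy levels, which the equi-energy sampler of Kou, Zhou and Wong (2006) is designed to supply.

**Limitations.** The results concern information, not computing time. The estimators require integrals against $Q$, and the convergence in Theorem 2 is not claimed to be uniform in $\pi$. By Theorem 4, the variance can approach its bound as slowly as $1/\log n$. The run length at which the bound of Proposition 2 becomes relevant may therefore be enormous when the barrier is high. The lower bounds do not apply to estimators that evaluate the target density. Proposals that depend on the target, such as Langevin proposals, are not covered.

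## 6 Examples

**Normal targets.** Let $\pi=N(\theta,\Sigma)$ on $\mathbf R^d$, and let $Y=X+Z$ with $Z\sim N(0,s^2I)$. The sampler is geometrically ergodic (Jarner and Hansen, 2000). Reflection in $\theta$ preserves $\pi$ and $U$, so $B=0$ for every linear $f$. Thus $\hat T_n$ estimates the mean with error $o_P(n^{-1/2})$, without being told that the target is normal or symmetric.

At least one of the increments $\pm Z$ raises the energy by $Z^\top\Sigma^{-1}Z/2$ or more. Hence $R$ is bounded away from zero. By Proposition 1, no regular estimator based on the chain alone improves on the rate $n^{-1/2}$.

The law of $(U,U')$ depends on the increment only through the law of $|\Sigma^{-1/2}Z|$. By (5.1), for every $f\in L_2(\pi)$, the asymptotic variance of $\hat T_n$ is at most that of the empirical estimator for the perfectly preconditioned sampler. By this we mean the sampler whose whitened increment has the same length and a uniformly distributed direction.

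**Single-site updates.** Keep the normal target. Replace each update of the random sweep Gibbs sampler by a Metropolis update of that coordinate, with a normal increment. This sampler is also geometrically ergodic (Fort et al., 2003).

Now $J(h)$ is an average of the information forms on the coordinate lines. If it is finite, Theorem 3 applies on almost every line and shows that $h$ is even about the conditional mean. Since $\partial_jU$ is odd about the conditional mean of coordinate $j$, we get $\langle\partial_jU,h\rangle=0$ for all $j$. These derivatives span the centered linear functions, so $B=0$ for every linear $f$. For the Gibbs sampler itself, the bound of Greenwood, McKeague and Wefelmeyer (1998) exceeds half the variance of the empirical estimator.

**Uniform proposals.** In Theorem 4 take $q=1$. Then $\beta(\nu)=\frac12\operatorname{Var}_\nu f$, and the optimal asymptotic variance is
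$$\frac1{n\log n}\int_{\min w}^{\max w}\operatorname{Var}(f\mid w=t)\,dt .$$
On the circle, with $w(x)=1+\theta\cos x$, $0<\theta<1$, and $f(x)=\sin x$, it equals $4\theta/(3n\log n)$.

## 7 Proofs

Constants $C$ may change from line to line.

**Proof of Lemma 1.** On $L_{2,0}(\pi)$ we have $J_\varepsilon(h)\ge\mathcal D(h)/2\ge(1-\lambda)\|h\|^2/2$. The marginals of $c$ are dominated by $\pi$, so $J_\varepsilon$ is lower semicontinuous on $L_2(\pi)$ by Fatou's lemma. These two facts give completeness.

If $h_l$ is $h$ truncated at $\pm l$, then $|\Delta(h-h_l)|\le|\Delta h|$. Hence $J_\varepsilon(h-h_l)\to0$ by dominated convergence. The Riesz representation theorem gives $g_\varepsilon$, and completing the square gives $B_\varepsilon=J_\varepsilon(g_\varepsilon)$.

Clearly $B_\varepsilon$ is nondecreasing in $\varepsilon$. The $g_\varepsilon$ are bounded in $L_2(\pi)$, so they converge weakly to some $g'$ along a sequence $\varepsilon\downarrow0$. For $\varepsilon<\eta$ we have $B_\varepsilon\le2\langle\bar f,g_\varepsilon\rangle-J_\eta(g_\varepsilon)$. The convex function $J_\eta$ is weakly lower semicontinuous, so
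$$\lim B_\varepsilon\le2\langle\bar f,g'\rangle-J_\eta(g').$$
Letting $\eta\downarrow0$ and using monotone convergence gives $\lim B_\varepsilon\le B$. ∎

**Proof of Lemma 2.** We use the following standard criterion; see Roussas (1972) or Höpfner (1993). Suppose that the transition laws of a stationary ergodic chain are differentiable in quadratic mean, integrated against the stationary law, with score $S$. Suppose also that the initial laws converge in total variation. Then local asymptotic normality holds with central sequence $n^{-1/2}\sum S^i$ and information $ES^2$.

Under $\pi^{th}$, only the conditional law of $A$ changes. Its mean becomes $\alpha_t=\min(1,re^{t\Delta h})$. On $\{r=1\}$ we have $\Delta h=0$ a.e., because $J(h)<\infty$. On $\{r\ne1\}$, the functions $\sqrt{\alpha_t}$ and $\sqrt{1-\alpha_t}$ are differentiable at $t=0$, with score $S_h$. It remains to dominate the difference quotients.

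For $|t|\le1$ we have $|\alpha_t-\alpha|\le C|t\Delta h|\alpha$. Hence $(\sqrt{\alpha_t}-\sqrt\alpha)^2\le Ct^2(\Delta h)^2\alpha$. On $\{r<1\}$,
$$(\sqrt{1-\alpha_t}-\sqrt{1-\alpha})^2\le\frac{(\alpha_t-\alpha)^2}{1-\alpha}\le Ct^2(\Delta h)^2\frac\alpha\rho .$$
On $\{r>1\}$ we have $\alpha=1$ and $\rho\le\log r$, and the left side equals
$$1-\alpha_t\le(|t\Delta h|-\log r)_+\le t^2(\Delta h)^2/\rho .$$
The function $(\Delta h)^2\alpha/\rho$ has $\pi\otimes Q$-integral $2J(h)<\infty$. Dominated convergence gives differentiability in quadratic mean. ∎

**Proof of Theorem 1.** The convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) applies to locally asymptotically normal models with a linear local parameter space. It gives a normal factor whose variance is the squared norm of the derivative of the functional. Here
$$n^{1/2}(\pi_{nh}f-\pi f)\to\langle\bar f,h\rangle=J(g,h).$$
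By Lemma 1, $g$ is in the closure of $H$. So the squared norm is $J(g)=B$. ∎

**Proof of Lemma 3.** We have $E(\bar f(X)+W\mid X)=(\bar f+Q(\alpha a))(X)$. This function is centered by (2.1), so $u$ is well defined. Since $E(A\Delta u\mid X)=(P-I)u(X)$, we get $E(M\mid X)=0$. The terms $A^i\Delta u^i=u(X^i)-u(X^{i-1})$ telescope. Therefore $v(a,b)=EM^2$, and this is continuous in $(a,b)$.

The variable $M$ equals $A(a+\Delta u)$ plus a function of $(X,Y)$. Also $E(AS_g\mid X,Y)=1\{r<1\}\alpha\Delta g$, and $\Delta g=0$ a.e. on $\{r=1\}$. Using symmetry and (2.1),
$$EMS_g=[a+\Delta u,\Delta g]=-\langle Q(\alpha a),g\rangle+\langle(I-P)u,g\rangle=\langle\bar f,g\rangle=B.$$
Since $ES_g^2=B$, it follows that $EM^2=B+E(M-S_g)^2$.

For the infimum we use the current belonging to the potential $g_\varepsilon$, as in Thomson's principle for electrical networks. For $\varepsilon>0$ take $a=\Delta g_\varepsilon/(\rho+\varepsilon)$ and $b=\alpha a$. Then $[a,\Delta h]=\langle\bar f,h\rangle$ for all $h\in L_2(\pi)$. By (2.1),
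$$Q(\alpha a)=-\bar f. \tag{7.1}$$
Thus $u=0$ and $M=a(A-\alpha)$. By (2.2), $v(a,b)=[a,\rho a]\le B_\varepsilon$. Now apply Lemma 1. ∎

**Proof of Theorem 2.** The set $\mathcal C$ is dense in $L_2$ of every finite measure on $E^2$, and antisymmetrization is continuous on $L_2(c)$. By Lemma 3, the variances $v_j=v(a_j,b_j)$ therefore have infimum $B$.

Since $EW_j=0$, in the two-sided stationary chain we have
$$v_j-\sigma^2=\sum_{s\in\mathbf Z}E\,W_j^0\big(W_j^s+2f(X^{s-1})\big).$$
Let $j\le\ell$. The correlation bound of Section 2 gives $|E\hat d_j-(v_j-\sigma^2)|\le C\ell^2\lambda^\ell$. Each summand of $\hat d_j$ depends on $2\ell+1$ consecutive steps and has $L_2$-norm at most $C\ell^3$. The same correlation bound then gives $\operatorname{Var}\hat d_j\le C\ell^7/m$. Since $\ell^8/m\to0$,
$$\max_{j\le\ell}|\hat d_j-(v_j-\sigma^2)|=o_P(1).$$
Hence $v_{\hat\jmath}\to B$ in probability.

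The index $\hat\jmath$ depends only on the first $3m$ steps. By (G) we may treat it as independent of the steps after $4m$, at a vanishing cost in total variation. Put $N=n-4m$. Given $\hat\jmath=j$, Lemma 3 shows that
$$N^{1/2}(\hat T_n-\pi f)-N^{-1/2}\sum_{i>4m}S_g^i$$
has $L_2$-norm at most $(v_j-B)^{1/2}+2N^{-1/2}\|u_j\|$, where $\|u_j\|\le C\ell$. Since $m/n\to0$, the expansion follows.

Finally, $ES_gS_h=\langle\bar f,h\rangle$ for $h\in H$. Le Cam's third lemma gives regularity. ∎

The next lemma is the main tool for Section 4. It shows that each scale of energy differences contributes the same amount of information. Its use in Theorem 3 is in the spirit of the criteria of Brezis (2002) for a function to be constant. Write $E_{s,\delta}=\{s\le U<s+\delta\}$.

**Lemma 5.** *Assume (S), and let $\varphi,h\in L_2(\pi)$. Suppose that for $0<\delta\le\delta_0$ and all $s$,*
$$\langle\varphi1_{E_{s,\delta}},h\rangle^2\le\beta_{s,\delta}\int_{E_{s,\delta}^2}(\Delta h)^2\,dc,\qquad\text{where}\quad\int\beta_{s,\delta}\,ds\le\Gamma<\infty .$$
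*Then, for $0\le\varepsilon\le1$,*
$$\langle\varphi,h\rangle^2\int_0^{\delta_0}\frac{\delta^2\,d\delta}{(\delta+\varepsilon)^3}\le\Gamma J_\varepsilon(h).$$
*The integral is $\log(1/\varepsilon)+O(1)$ as $\varepsilon\downarrow0$, and it is infinite for $\varepsilon=0$.*

**Proof.** For $z\ge0$,
$$\frac1{z+\varepsilon}=\int_0^\infty\frac{2(\delta-z)_+}{(\delta+\varepsilon)^3}\,d\delta .$$
Also $(\delta-|\Delta U(x,y)|)_+=\int1\{x,y\in E_{s,\delta}\}\,ds$. Since $\rho\le|\Delta U|$,
$$J_\varepsilon(h)\ge\int_0^\infty\frac{G_\delta\,d\delta}{(\delta+\varepsilon)^3},\qquad G_\delta=\int ds\int_{E_{s,\delta}^2}(\Delta h)^2\,dc .$$
On the other hand, $\delta\langle\varphi,h\rangle=\int\langle\varphi1_{E_{s,\delta}},h\rangle\,ds$. The Schwarz inequality gives $\delta^2\langle\varphi,h\rangle^2\le\Gamma G_\delta$ for $\delta\le\delta_0$. ∎

**Proof of Theorem 3.** Let $J(h)<\infty$, and set $F_l=K_l\cap\{|U|\le l,\ |h|\le l\}$. Take $l$ so large that $\pi(F_l)>0$. On $F_l^2$ we have $c\ge\kappa\,\pi\otimes\pi$ with $\kappa=e^{-3l}\delta_l$.

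Let $\psi_l(U)$ be the conditional expectation of $h$ given $U$ under $\pi(\cdot\mid F_l)$. Put $\varphi=1_{F_l}(h-\psi_l(U))$. Then
$$|\varphi|\le2l,\qquad E(\varphi\mid U)=0,\qquad \langle\varphi,h\rangle=\|\varphi\|^2.$$
Let $F=F_l\cap E_{s,\delta}$, and let $h_F$ be the mean of $h$ on $F$. Since $\varphi$ integrates to zero over $F$,
$$\langle\varphi1_F,h\rangle^2\le4l^2\,\pi(F)\int_F(h-h_F)^2d\pi=2l^2\iint_{F^2}(\Delta h)^2d\pi\,d\pi\le\frac{2l^2}\kappa\int_{E_{s,\delta}^2}(\Delta h)^2dc .$$
For $\delta\le1$, the set $F$ is empty unless $-l-1\le s\le l$. Lemma 5 with $\varepsilon=0$ therefore gives $\langle\varphi,h\rangle=0$. Thus $h=\psi_l(U)$ a.s. on $F_l$. As $l\to\infty$,
$$\psi_l(U)=\frac{E(h1_{F_l}\mid U)}{E(1_{F_l}\mid U)}\to E(h\mid U)\quad\text{a.s.}$$
Hence $h=E(h\mid U)$.

Formula (4.1) is (3.1) restricted to functions of $U$. It gives $B=0$ if $E(\bar f\mid U)=0$. Otherwise there is a bounded Lipschitz function $\psi$ with $\langle\bar f,\psi(U)\rangle\ne0$. For this function $(\Delta\psi(U))^2/\rho$ is bounded, so $J(\psi(U))<\infty$ and $B>0$. ∎

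**Proof of Lemma 4.** By the coarea formula, $\pi=\int\nu_u\,p(u)\,du$ on $U^{-1}(\mathcal R)$. Here $p$ is positive and continuous on $\mathcal R$, and $u\mapsto\nu_u$ is weakly continuous. In particular $\nu_u\bar f=0$ for all $u\in\mathcal R$. We also have
$$c(dx,dy)=q(x,y)\,e^{\min(U(x),U(y))}\,\pi(dx)\pi(dy). \tag{7.2}$$

*Continuity of $\beta$.* We have $\beta(\nu)\le\|\bar f\|_\infty^2/(2\min q)$, so $B^*<\infty$. The supremum defining $\beta$ may be restricted to continuous $h$. Hence $\beta$ is weakly lower semicontinuous.

The centered maximizer $h_\nu$ has $L_2(\nu)$-norm bounded uniformly in $\nu$, and it satisfies
$$h_\nu(x)=\frac{\frac12\bar f(x)+\int q(x,y)h_\nu(y)\,\nu(dy)}{\int q(x,y)\,\nu(dy)} .$$
This formula extends the $h_\nu$ to a bounded equicontinuous family on $E$. The Arzelà–Ascoli theorem now gives upper semicontinuity. So $\beta$ is weakly continuous on $\{\nu:\nu\bar f=0\}$.

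Since $U$ is analytic and not constant, $U^{-1}(\mathcal R)$ is dense. Hence $\bar f$ is not identically zero on some regular level set, and $B^*>0$.

*Upper bound.* By (7.2), Lemma 5 applies to $\varphi=\bar f$ and every $h$, with
$$\beta_{s,\delta}=e^{-s}\beta\big(\pi(\cdot\mid E_{s,\delta})\big),$$
interpreted as zero if $\pi(E_{s,\delta})=0$. For $\delta\le1$ these functions of $s$ are uniformly bounded and supported in a fixed bounded interval. This already gives
$$B_\varepsilon=O(1/\log(1/\varepsilon)), \tag{7.3}$$
using no property of $U$ other than boundedness. For $s\in\mathcal R$ we have $\beta_{s,\delta}\to e^{-s}\beta(\nu_s)$ as $\delta\to0$. Hence $\int\beta_{s,\delta}\,ds\to B^*$. Taking $\delta_0$ small in Lemma 5 gives $\limsup B_\varepsilon\log(1/\varepsilon)\le B^*$.

*Lower bound.* Let $H^*$ be the space of continuous functions with compact support in $U^{-1}(\mathcal R)$, and let $h\in H^*$. If $\Delta h\ne0$ and $|\Delta U|$ is small, both energies lie in a fixed compact subset of $\mathcal R$. So near $z=0$ the measure $E[(\Delta h)^2;\Delta U\in dz]$ has the continuous density
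$$\int p(u)p(u+z)e^{u+z}\iint q\,(\Delta h)^2\,d\nu_u\,d\nu_{u+z}\;du. \tag{7.4}$$
Call its value at zero $J^*(h)$. Then $J_\varepsilon(h)/\log(1/\varepsilon)\to J^*(h)$. Using $h/\log(1/\varepsilon)$ in (3.1), we see that it suffices to prove
$$\sup_{h\in H^*}\{2\langle\bar f,h\rangle-J^*(h)\}=B^*. \tag{7.5}$$

With $\tilde h=p(U)e^Uh$, the expression in braces equals
$$\int_{\mathcal R}e^{-u}\Big\{2\nu_u(\bar f\tilde h)-\iint q\,(\Delta\tilde h)^2d\nu_u\,d\nu_u\Big\}du\le B^*.$$
Fix $\eta>0$. By continuity, each point of $\mathcal R$ has a neighborhood on which one continuous function $\tilde h$ comes within $\eta$ of $\beta(\nu_u)$. Cover a compact subset of $\mathcal R$ by finitely many such neighborhoods, with functions $\tilde h_i$. Choose subordinate continuous functions $\chi_i\ge0$ whose sum is at most one, and equal to one on the compact set. For $\tilde h=\sum\chi_i(U)\tilde h_i$, concavity bounds the inner braces below by $\sum\chi_i(u)(\beta(\nu_u)-\eta)$. Let the compact set increase to $\mathcal R$ and let $\eta\downarrow0$. This proves (7.5). ∎

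**Proof of Theorem 4.** By (7.2), there is $\kappa>0$ such that
$$c'\ge\kappa\,\pi'\otimes\pi' \tag{7.6}$$
for all targets $\pi'$ whose energy is within one of $U$ in the supremum norm. Thus (G) holds uniformly over these targets.

We use the following fact twice. Let $\zeta_n^i$ be martingale differences that are functions of one step. Suppose that they are bounded by constants tending to zero, and that $nE\zeta_n^2\to v$. By (2.3), $\operatorname{Var}\sum_i(\zeta_n^i)^2\le CnE\zeta_n^4\to0$. The martingale central limit theorem (McLeish, 1974) then yields
$$\sum_i(\zeta_n^i)^2\to v\ \text{ in probability},\qquad\sum_i\zeta_n^i\Rightarrow N(0,v). \tag{7.7}$$

(a) Let $h\in H^*$, and put
$$t=(n\log n)^{-1/2},\qquad \eta=n^{-1/2}(\log n)^{-1/4}.$$
Note that $t/\eta\to0$. We calculate the log likelihood ratio of $\pi^{th}$ against $\pi$. The initial state contributes $o(1)$. For large $n$, steps with $\Delta h=0$ or $\Delta U<-\eta$ contribute nothing.

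As in (7.4), the event $\{\Delta h\ne0,\ |\Delta U|\le\eta\}$ has probability $O(\eta)$. On it, the rejection probability is at most $\eta$. The expected number of such rejections is therefore $O(n\eta^2)\to0$. Each such acceptance contributes $O(t)$, for a total of $O_P(n\eta t)=o_P(1)$.

A step with $\Delta U>\eta$ has likelihood ratio $1+\zeta_n$, where
$$\zeta_n=1\{\Delta U>\eta\}\,(e^{t\Delta h}-1)\,\frac{A-r}{1-r}.$$
These are martingale differences with $|\zeta_n|\le Ct/\eta\to0$. By (7.4),
$$nE\zeta_n^2=\frac{1+o(1)}{\log n}\,E\Big[\frac{(\Delta h)^2}{e^{\Delta U}-1};\ \Delta U>\eta\Big]\to\tfrac12J^*(h).$$
Replacing $e^{t\Delta h}-1$ by $t\Delta h$ changes $\sum\zeta_n^i$ by a martingale with variance $O(t^2)$. By (7.7) and a Taylor expansion, the log likelihood ratio is
$$t\sum_{i=1}^n1\{\Delta U^i>\eta\}\,S_h^i-\tfrac14J^*(h)+o_P(1),$$
with $S_h$ given by the same formula as in Section 3. The first term is linear in $h$ and asymptotically $N(0,J^*(h)/2)$.

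This is local asymptotic normality on $H^*$ with information $J^*/2$. The functional has derivative $h\mapsto\langle\bar f,h\rangle$, whose squared norm is $2B^*$ by (7.5). The convolution theorem gives (a).

(b) *The pilot estimator.* By (2.3), each estimated Fourier coefficient differs from that of $w$ by $O(m^{-1/2})$ in mean under $\pi_n$. The coefficients of $w$ decay exponentially. Hence
$$\|\hat w-w\|_\infty=O_P(K^dm^{-1/2})=o_P(\varepsilon).$$
By (7.6) we may treat the pilot as independent of the steps after $2m$. It therefore suffices to consider nonrandom $\hat w$ with
$$\delta:=\|\hat U-U\|_\infty+\|U_n-U\|_\infty=o(\varepsilon).$$

For the three targets $\pi,\hat\pi,\pi_n$, the densities and the measures $c$ agree up to factors $e^{\pm\delta}$. The functions $\alpha$ and $\rho$ differ by at most $2\delta$. Hence $\hat J_\varepsilon(h)=(1+o(1))J_\varepsilon(h)$ uniformly in $h$, and
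$$|\operatorname{Cov}_{\hat\pi}(f,h)-\operatorname{Cov}_\pi(f,h)|\le C\delta\|h-\pi h\|\le C\delta J_\varepsilon(h)^{1/2}.$$
It follows that
$$\hat B_\varepsilon^{1/2}=(1+o(1))B_\varepsilon^{1/2}+O(\delta). \tag{7.8}$$
The same holds with $2\varepsilon$. By Lemma 4, both $\hat B_\varepsilon$ and $\hat B_{2\varepsilon}$ are asymptotic to $2B^*/\log n$.

*Two bounds on $\hat a$.* Equation (7.1) for $\hat\pi$ reads
$$\int k(x,y)\big(\hat g_\varepsilon(x)-\hat g_\varepsilon(y)\big)\hat\pi(dy)=f(x)-\hat\pi f,$$
where $k$ is the density of $\hat c$ with respect to $\hat\pi\otimes\hat\pi$, divided by $\hat\rho+\varepsilon$. The kernel $k$ is continuous, and $k\ge\kappa/2$ by (7.6). So $\hat g_\varepsilon$ has a continuous version, which we use, and the equation holds everywhere. Evaluating it at a maximum and at a minimum of $\hat g_\varepsilon$ gives $\|\hat g_\varepsilon\|_\infty\le C$. Hence
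$$|\hat a|\le C/\varepsilon .$$
Next, use $\hat g_\varepsilon$ as a trial function for $\hat B_{2\varepsilon}$. This gives
$$\hat B_{2\varepsilon}-\hat B_\varepsilon\ge\hat J_\varepsilon(\hat g_\varepsilon)-\hat J_{2\varepsilon}(\hat g_\varepsilon)\ge\frac\varepsilon4\int\hat a^2\,d\hat c .$$
Therefore
$$\varepsilon\int\hat a^2\,d\hat c=o(\hat B_\varepsilon). \tag{7.9}$$

*The error of $T_n^*$.* By (7.1), $\hat\pi f+\hat a(A-\hat\alpha)=f(X)+W$, where $W$ is (3.2) with $a=\hat a$ and $b=\hat\alpha\hat a$. Its expectation under $\pi_n$ is thus exactly $\pi_nf$. With $N=n-2m$,
$$T_n^*-\pi_nf=\frac1N\sum_{i>2m}\xi^i+\frac1N\sum_{i>2m}(e^i-Ee),$$
where
$$\xi=\hat a(A-\alpha_n),\qquad e=\hat a(\alpha_n-\hat\alpha).$$
Since $\hat\alpha$ is bounded below, $\pi_n\otimes Q\le C\hat c$. Hence
$$Ee^2\le C\delta^2\int\hat a^2\,d\hat c\le C\delta^2\hat B_\varepsilon/\varepsilon=o(\hat B_\varepsilon),$$
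and the second sum is negligible by (2.3).

The $\xi^i$ are martingale differences. By (2.2) and (7.9),
$$E\xi^2=\tfrac12\int\hat a^2\rho_n\,dc_n=(1+o(1))\hat B_\varepsilon .$$
Also $|\xi|(n\hat B_\varepsilon)^{-1/2}\le C\varepsilon^{-1}(n\hat B_\varepsilon)^{-1/2}\to0$. By (7.7),
$$(n/\hat B_\varepsilon)^{1/2}(T_n^*-\pi_nf)\Rightarrow N(0,1),$$
which is (b).

If $E(f\mid U)$ is not constant, then $\hat B_\varepsilon$ and $\hat B_{2\varepsilon}$ tend to $B>0$, by (7.8), Lemma 1 and Theorem 3. The same argument gives the limit $N(0,B)$ at the rate $n^{1/2}$.

(c) Rectangular Fourier sums approximate a $\tau$-Hölder function uniformly to within $O(K^{-\tau}\log^dK)$. Hence
$$\|\hat w-w\|_\infty=O_P\big(K^dm^{-1/2}+K^{-\tau}\log^dK\big)=o_P(\varepsilon).$$
By (7.3) and (7.8), $\hat B_\varepsilon=O(1/\log n)$. The decomposition in (b) remains valid. Since $\rho\le\hat\rho+\varepsilon$ for large $n$, we have $E\xi^2+Ee^2\le C\hat B_\varepsilon$, without appeal to (7.9). Inequality (2.3) completes the proof. ∎

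**Proof of Proposition 1.** Let $h$ be bounded. In the reduced record, a move to $dy$ has probability $\alpha_t(x,y)Q(x,dy)$, and a rejection has probability $1-Q\alpha_t(x)$. We have $|\alpha_t-\alpha|\le C|t|\alpha$, $R\ge R_0$, and $r\ne1$ a.e. Dominated convergence therefore gives differentiability in quadratic mean, with information
$$\mathcal D(h)+\int\frac{\big(Q(1\{r<1\}\alpha\Delta h)\big)^2}{R}\,d\pi .$$
By the Schwarz inequality, the numerator is at most $(1-R)\,Q(1\{r<1\}\alpha(\Delta h)^2)$. The information is thus at most $\mathcal D(h)/R_0$. Bounded functions are dense in $L_2(\pi)$, so the information bound is at least
$$R_0\langle\bar f,(I-P)^{-1}\bar f\rangle=R_0(\sigma^2+\sigma_f^2)/2 .\qquad∎$$

**Proof of Proposition 2.** By Theorem 3 we need only consider $h=\psi(U)$. Let $\theta_1,\theta_2$ be the probabilities of the two sets, and let $s_j^2$ be the variance of $h$ under $\pi_j$. Dropping the transitions between the sets gives
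$$J(h)\ge\mathcal D(h)\ge\gamma(\theta_1s_1^2+\theta_2s_2^2).$$
Let $\nu$ be the normalized minimum of the two laws of $U$. Then $(\nu\psi-\pi_jh)^2\le s_j^2/\eta$ for $j=1,2$. Hence
$$\theta_1\theta_2(\pi_1h-\pi_2h)^2\le\theta_1\theta_2(s_1+s_2)^2/\eta\le(\theta_1s_1^2+\theta_2s_2^2)/\eta .$$
Adding the variance within the sets gives $\operatorname{Var}_\pi h\le(1+\eta^{-1})J(h)/\gamma$. The assertion follows from $\langle\bar f,h\rangle^2\le\sigma_f^2\operatorname{Var}_\pi h$. ∎
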